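# Discrete Convexity at Distance Three and Local Optimality on Connected Domains

Claude

*Autonomous unpublished manuscript*

Ui proved that the local minima of a function on the integer lattice are global if a quasiconvexity inequality holds for all pairs of points. We show that, when the effective domain is connected, the inequality is needed only for pairs at distance at most three, where neighbors are at distance at most one. More generally, for any function with a connected domain, the number of values taken at non-global local minima is at most the number of such pairs at which the inequality fails. Both the distance and the count are sharp. We deduce a three-player test for potential games. We also show that the local characterizations of M-convex and integrally convex functions require only a connected domain.

Key words: discrete optimization, local minimum, quasiconvex function, local-to-global theorem, potential game

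## 1. Introduction

Convexity allows global optimality to be certified by comparisons with nearby points. On the integer lattice, each of the standard classes of convex functions [9] has such a certificate, with its own neighborhood. Ui [18] unified these results. For a set $\mathcal D$ of moves he defined semistrict quasi $\mathcal D$-convexity, and he proved that under this condition every $\mathcal D$-local minimum is global. His hypothesis concerns all pairs of points, however distant, as does that of the later theorem of Murota and Shioura [11] on quasi M$^\natural$-convex functions. If it fails for a single pair, the theorem gives no information.

The local criteria that we know of either constrain or exclude ties between function values. Those of Ui [18, Proposition 2], Murota and Shioura [10], and Bandelt and Chepoi [1] (see also [2]) require a point between two tied points that is no higher than they are. Ui observed that his criterion is not necessary. For injective functions on $\{0,1\}^n$, local minima are global on every face if this is so on the two-dimensional faces [5, 19]. For these functions, Riehl et al. [15] and Saona et al. [16], extending Poelwijk et al. [14], proved that $k$ local minima force $k-1$ bad two-dimensional faces. Both statements fail when ties are allowed. According to the survey [17], Ivankov and Zorin have recently shown that, with ties, a multi-peaked fitness landscape need not have a bad face, but must contain a similar pattern of composite mutations.

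This note gives a theorem that allows ties, arbitrary symmetric neighborhoods, and non-convex domains. On a connected domain, each value of a non-global local minimum costs a separate failure of Ui's inequality at distance at most three (Proposition 1). The theorem has a scale parameter, and its extreme case contains Ui's theorem. For functions with finite sublevel sets, a refinement gives a necessary and sufficient condition. We also characterize semistrict quasi $\mathcal D$-convexity by a local test when the domain is connected by monotone paths (Proposition 6). Section 3 applies these results to games, M-convex functions, and integrally convex functions.

## 2. Results

Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. For $a\in\mathbb Z^N$, write $|a|$ for the vector of absolute values. Fix $\mathcal D\subseteq\mathbb Z^N\setminus\{\mathbf 0\}$ with $\mathcal D=-\mathcal D$, and put $\mathcal D(x)=x+\mathcal D$. Distances are measured by a function $\nu:\mathbb Z^N\to[0,\infty)$ such that

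$$\nu(a+b)\le\nu(a)+\nu(b),\qquad |a|\le|b|\ \Rightarrow\ \nu(a)\le\nu(b),\qquad \nu(d)\le1\quad(d\in\mathcal D).$$

Ui assumes that $\{\pm\chi_i:i\in N\}\subseteq\mathcal D\subseteq\{-1,0,1\}^N$. We call such a $\mathcal D$ *standard*. In that case one can always take $\nu=\|\cdot\|_\infty$.

A *box* is a product of nonempty finite integer intervals. Its *diameter* is the largest value of $\nu(z-z')$ over its points $z,z'$. Let $\mathcal R(x,y)$ and $\mathcal R(x,y,z)$ be the smallest boxes containing the listed points.

Fix $r\in[2,\infty]$. A set is *$r$-connected* if any two of its points are joined by a finite sequence in the set whose consecutive terms are at distance at most $r$. Its maximal $r$-connected subsets are its *$r$-components*. A set connected by moves in $\mathcal D$ is $2$-connected, and every set is $\infty$-connected.

Let $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$, with $\operatorname{dom}f=\{x:f(x)<+\infty\}$ nonempty. We write $f_S$ for the function equal to $f$ on $S$ and to $+\infty$ elsewhere. A *lower neighbor* of $x\in\operatorname{dom}f$ is a point $z\in\mathcal D(x)$ with $f(z)<f(x)$. A point of $\operatorname{dom}f$ with no lower neighbor is a *$\mathcal D$-local minimum*, or simply a local minimum.

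An ordered pair $(x,y)$ of points of $\operatorname{dom}f$ is a *violation* if

$$f(y)<f(x)\le f(z)\quad\text{for all } z\in(\mathcal D(x)\cup\mathcal D(y))\cap\mathcal R(x,y).$$

Here $f(y)<f(x)$ is required even if there is no such $z$. The *length* of the violation is $\nu(x-y)$. Violations are exactly the failures of inequality (2) in [18]. Accordingly, we call $f$ *semistrictly quasi $\mathcal D$-convex* if it has none.¹ A violation $(x,y)$ is *essential* if no lower neighbor of $x$ lies in the $r$-component of $\{z:f(z)<f(x)\}$ that contains $y$.

¹ Ui also quantifies over points outside $\operatorname{dom}f$. That version is covered by applying our results to the finite-valued function $\arctan f$, with $\arctan(+\infty)=\pi/2$.

Our main result is the following.

**PROPOSITION 1.** *Let $r\in[2,\infty]$, and suppose that $\operatorname{dom}f$ is $r$-connected.*

*(a) The number of distinct values of $f$ at non-global $\mathcal D$-local minima is at most the number of violations of length at most $r+1$. In particular, if there is no such violation, then for every $x\in\operatorname{dom}f$,*

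$$f(x)\le f(y)\ \text{ for all } y\in\mathcal D(x)\iff f(x)\le f(y)\ \text{ for all } y\in\mathbb Z^N.$$

*(b) Suppose also that $\{z:f(z)\le t\}$ is finite for every real $t$. Then (a) holds with only essential violations counted. Moreover, there is no essential violation of length at most $r+1$ if and only if every $\mathcal D$-local minimum is global and $\arg\min f$ is $r$-connected.*

*If $f$ is injective on $\operatorname{dom}f$, then $r+1$ may be replaced by $r$ throughout.*

The case $r=\infty$ with no violations is Ui's theorem [18, Proposition 1]. The case $r=2$ is the statement about distance three.

The proof uses three lemmas. Call a pair $(x,y)$ in $\operatorname{dom}f$ *stuck* if $f(y)<f(x)$ and $x$ has no lower neighbor in $\mathcal R(x,y)$. Every violation is stuck. The first lemma restates the induction used in [10, 18].

**LEMMA 2.** *If $(x,b)$ is stuck, then there is a violation $(x,y)$ such that $y$ can be reached from $b$ by moves in $\mathcal D$ within $\{z\in\mathcal R(x,b):f(z)<f(x)\}$.*

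*Proof.* Among the points so reachable, including $b$, choose $y$ to minimize $\|x-y\|_1$. Since $\mathcal R(x,y)\subseteq\mathcal R(x,b)$, the point $x$ has no lower neighbor in $\mathcal R(x,y)$. A point $z\in\mathcal D(y)\cap\mathcal R(x,y)$ with $f(z)<f(x)$ would be reachable and closer to $x$. Hence $(x,y)$ is a violation. ∎

The second lemma is the step that handles ties. It says that two points can descend together without moving apart, unless one of them is blocked in a small box.

**LEMMA 3.** *Let $u,v\in\operatorname{dom}f$, not both local minima. At least one of the following holds.*

*(i) There are lower neighbors $a$ of $u$ and $b$ of $v$ with $|a-b|\le|u-v|$.*

*(ii) After possibly exchanging $u$ and $v$, there is a lower neighbor $b$ of $v$ such that $u$ has no lower neighbor in $\mathcal R(u,v,b)$.*

*Proof.* Let $I_i$ be the interval with endpoints $u(i)$ and $v(i)$, and let $e_i(z)$ be the distance from $z(i)$ to $I_i$. Among all points that are lower neighbors of $u$ or of $v$, choose $b$ to minimize the nonnegative integer $\sum_i e_i(b)$. We may assume that $b$ is a lower neighbor of $v$.

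If (ii) fails, then $u$ has a lower neighbor $a\in\mathcal R(u,v,b)$. Membership in this box gives $e_i(a)\le e_i(b)$ for all $i$, and the choice of $b$ forces equality for all $i$. If $e_i(b)>0$, then $b(i)$ is the only point of the $i$th side of the box at that distance from $I_i$, so $a(i)=b(i)$. If $e_i(b)=0$, then both $a(i)$ and $b(i)$ lie in $I_i$. This proves (i). ∎

A *cluster* is an $r$-component of the set of local minima having one given value. The next proof follows the components of the sublevel sets as the level rises. This is a familiar Morse-theoretic idea, and discrete Morse theory was used for the hypercube in [16].

**LEMMA 4.** *Suppose that $\operatorname{dom}f$ is finite and $r$-connected and that $f$ has $k$ clusters. Then there are at least $k-1$ essential violations $(x,y)$ for each of which there is a box $B$ such that*

- *$B$ has diameter at most $r+1$, and at most $r$ if $f$ is injective on $\operatorname{dom}f$;*
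- *$x$ and $y$ lie in the same $r$-component of $B\cap\operatorname{dom}f$;*
- *$x$ has no lower neighbor in $B$.*

*Proof.* Fix a finite value $t$ of $f$. Put $U=\{z:f(z)<t\}$ and $L=\{z:f(z)=t\}$. Let $h_t^-$ and $h_t$ be the numbers of $r$-components of $U$ and of $U\cup L$, and let $k_t$ be the number of clusters in $L$.

Two lower neighbors of a point of $L$ are at distance at most $2\le r$, so they lie in the same $r$-component of $U$. We can therefore partition $U\cup L$ into $h_t^-+k_t$ *parts* as follows. Each cluster in $L$ is a part. Each $r$-component $C$ of $U$, together with the points of $L$ having a lower neighbor in $C$, is a part. Every part is $r$-connected.

Join two distinct parts by an edge if they contain points at distance at most $r$. The resulting graph has $h_t$ components, so it has at least $h_t^-+k_t-h_t$ edges.

Take an edge $\{P,Q\}$, with $u\in P$, $v\in Q$, and $\nu(u-v)\le r$. The points $u$ and $v$ cannot both lie in $U$. Up to exchanging $(u,P)$ and $(v,Q)$, there are two cases.

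*Case 1: $u\in L$ and $v\in U$.* Put $b=v$ and $B=\mathcal R(u,v)$, which has diameter at most $r$. A lower neighbor of $u$ in $B$ would be within distance $r$ of $v$, which would put $u$ in $Q$. Thus $u$ has no lower neighbor in $B$.

*Case 2: $u,v\in L$.* This case does not occur if $f$ is injective. The two points are not both local minima, since they would then belong to one cluster. Alternative (i) of Lemma 3 would give lower neighbors within distance $r$ of each other, and hence $P=Q$. We may therefore assume that $v$ has a lower neighbor $b$ such that $u$ has no lower neighbor in $B=\mathcal R(u,v,b)$. The vector of side lengths of $B$ is at most $|u-v|+|v-b|$, so $B$ has diameter at most $r+1$.

In both cases $b\in Q\cap U$, the pair $(u,b)$ is stuck, and $u$ and $b$ lie in one $r$-component of $B\cap\operatorname{dom}f$. Lemma 2 gives a violation $(u,y)$ with $y$ reachable from $b$ within $B\cap U$. Thus $B$ has the three required properties, and $y\in Q\cap U$. The violation is essential because $u\notin Q$.

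The pair $(u,y)$ determines both $t=f(u)$ and the edge $\{P,Q\}$. Hence the violations obtained from all levels and all edges are distinct. Their number is at least

$$\sum_t\,(k_t+h_t^--h_t)=k-1.$$

The sum telescopes, with $h_t^-=0$ at the lowest level and $h_t=1$ at the highest. ∎

*Proof of Proposition 1.* Let $S$ be a box or a sublevel set $\{z:f(z)\le t\}$, and let $W$ be an $r$-component of $S\cap\operatorname{dom}f$. Then

$$\mathcal D(z)\cap S\cap\operatorname{dom}f\subseteq W\quad\text{for all } z\in W. \tag{1}$$

If $x,y\in W$, every point of $\mathcal R(x,y)$ with value below $f(x)$ lies in $S$. By (1), every violation of $f_W$ is therefore a violation of $f$. If $S$ is a sublevel set and $(x,y)$ is such a violation, then $W$ contains all lower neighbors of $x$ and the whole $r$-component of $y$ in $\{z:f(z)<f(x)\}$. In this case an essential violation of $f_W$ is also essential for $f$.

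(a) Let $x_1,\dots,x_m$ be non-global local minima with distinct values. Choose $x_0$ with a value below all of these. Since $\operatorname{dom}f$ is $r$-connected, there is a box $S$ such that $x_0,\dots,x_m$ lie in one $r$-component $W$ of $S\cap\operatorname{dom}f$. The points $x_1,\dots,x_m$ and a minimizer of $f_W$ are local minima of $f_W$ with $m+1$ distinct values. Lemma 4, applied to $f_W$, gives $m$ violations of $f$ of length at most $r+1$.

(b) For the count, repeat this argument with $S$ a sufficiently high sublevel set, which is finite.

Suppose that there is no essential violation of length at most $r+1$. By the count, every local minimum is global. Choose a sublevel set $S$ such that one component $W$ contains the finite set $\arg\min f$. By Lemma 4, $f_W$ has only one cluster, so $\arg\min f$ is $r$-connected.

Conversely, suppose that all local minima are global and that $\arg\min f$ is $r$-connected. Let $(x,y)$ be a violation. Since $x$ is not a global minimum, it has a lower neighbor $x'$. Starting from $x'$ or from $y$, repeated moves to lower neighbors end in $\arg\min f$, because sublevel sets are finite. Thus $x'$ and $y$ lie in one $r$-component of $\{z:f(z)<f(x)\}$, and the violation is not essential.

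The assertion about injective functions follows from the corresponding clause of Lemma 4. ∎

Whether a violation is essential can depend on distant points. If optimality is required on all boxes, there is an exact criterion involving only small boxes. Call a box $B$ *good* if every local minimum of $f_B$ minimizes $f$ over its own $r$-component of $B\cap\operatorname{dom}f$. A box disjoint from $\operatorname{dom}f$ counts as good.

**PROPOSITION 5.** *For any $f$ and any $r\ge2$, all boxes are good if and only if all boxes of diameter at most $r+1$ are good.*

*Proof.* Suppose that a box $S$ is not good. Then $f_W$ has at least two clusters for some $r$-component $W$ of $S\cap\operatorname{dom}f$. Apply Lemma 4 to $f_W$ to obtain $(x,y)$ and $B$. By (1), $x$ is a local minimum of $f_{B\cap S}$. The lower point $y$ lies in the same $r$-component of $B\cap S\cap\operatorname{dom}f$. So $B\cap S$ is a box of diameter at most $r+1$ that is not good. The converse is trivial. ∎

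We next replace the sufficient condition of [18, Proposition 2] by a necessary and sufficient one. A *monotone path* with $k$ steps is a sequence $x_0,\dots,x_k$ in $\operatorname{dom}f$ with $x_{j+1}\in\mathcal D(x_j)\cap\mathcal R(x_j,x_k)$ for all $j<k$. If $\mathcal D$ is standard and $\operatorname{dom}f$ is a box or $\mathbb Z^N$, any two points of $\operatorname{dom}f$ are joined by such a path.

**PROPOSITION 6.** *Suppose that any two points of $\operatorname{dom}f$ are joined by a monotone path. The following are equivalent.*

*(i) $f$ is semistrictly quasi $\mathcal D$-convex.*

*(ii) For every box $B$, every $\mathcal D$-local minimum of $f_B$ minimizes $f_B$.*

*(iii) No violation has its two points joined by a monotone path with at most three steps.*

*Proof.* Condition (ii) says that there is no stuck pair. It is equivalent to (i) by Lemma 2, and (i) implies (iii).

Suppose that there is a stuck pair, and choose one, $(x,y)$, with $\|x-y\|_1$ minimal. Then

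$$f(z)\ge f(x)\quad\text{for all } z\in\mathcal R(x,y)\setminus\{y\}, \tag{2}$$

since otherwise $(x,z)$ would be a closer stuck pair. As $y\notin\mathcal D(x)$, the pair $(x,y)$ is a violation. Among the points $w\in\mathcal R(x,y)\setminus\{x\}$ with $f(w)\le f(x)$, which include $y$, choose one minimizing $\|x-w\|_1$.

Suppose that $w\notin\mathcal D(x)$. The set $I=\mathcal R(x,w)\setminus\{x,w\}$ meets $\operatorname{dom}f$, because a monotone path joins $x$ to $w$. Let $z$ minimize $f$ on $I$. The choice of $w$ gives $f(z)>f(x)\ge f(w)$. By minimality, $(z,x)$ is not stuck, so $z$ has a lower neighbor in $\mathcal R(z,x)\subseteq I\cup\{x\}$. This neighbor must be $x$. The same argument for $(z,w)$ gives $w\in\mathcal D(z)$. Thus, whether or not $w\in\mathcal D(x)$, a monotone path with at most two steps joins $x$ to $w$.

If $w\ne y$, then $f(w)=f(x)$ by (2). By minimality, $(w,y)$ is not stuck, so $w$ has a lower neighbor in $\mathcal R(w,y)$. By (2), this neighbor is $y$. Since $w\in\mathcal R(x,y)$, we obtain a monotone path from $x$ to $y$ with at most three steps. Hence (iii) fails. ∎

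The following examples have $\nu=\|\cdot\|_\infty$ and $r=2$.

*Three cannot be replaced by two, for any standard $\mathcal D$.* Let $f(x)=h(x(1))$, where $h(t)=\min\{|t|+1,|t-3|\}$. The values of $h$ at $0,1,2,3$ are $1,2,1,0$, and the origin is a non-global local minimum. The only local maximum of $h$ is at $1$, and its two neighbors are tied. So if $f(y)<f(x)$ and $|x(1)-y(1)|\le2$, the move $\pm\chi_1$ from $x$ toward $y$ lowers $f$. There is therefore no violation of length at most two.

*The count is attained.* Let $n=1$, $\mathcal D=\{\pm1\}$, and $\operatorname{dom}f=\{0,\dots,3m\}$. On this set, put $f(3j)=f(3j+2)=-j$ and $f(3j+1)=1-j$. The non-global local minima are the points $3j$ with $0\le j<m$, and their values are distinct. The violations of length at most three are exactly the $m$ pairs $(3j,3j+3)$.

*The hypothesis of Proposition 1(a) admits functions outside Ui's class.* Let $n=2$ and let $\mathcal D$ be standard. Assign the values $0,1,\dots,6$, in order, to

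$$(0,1),\ (0,0),\ (1,0),\ (2,0),\ (3,0),\ (4,0),\ (4,1),$$

and assign $+\infty$ to all other points. The only violation is $((4,1),(0,1))$, which has length four.

On the domains of Proposition 6, the absence of violations of length at most three is equivalent to Ui's condition. There the gains are the local test, the count, and part (b) of Proposition 1.

## 3. Examples

### 3.1. Coordinatewise locality and potential games

Let $\mathcal D=\{\pm\chi_i:i\in N\}$, $\nu=\|\cdot\|_1$, and $\operatorname{dom}f=\{0,1\}^N$. If $f$ is injective, violations of length two correspond to square faces with two local minima. Proposition 1 then recovers the bound of [15, 16].

For arbitrary $f$ on $\{0,1\}^N$, Proposition 1 gives a bound that allows ties. Proposition 6 shows that local minima are global on every face if and only if this holds on every face of dimension at most three. Dimension two is not enough. On $\{0,1\}^3$, let

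$$f(x)=1,\,2,\,1,\,0\quad\text{for}\quad \|x\|_1=0,\,1,\,2,\,3,\ \text{respectively}. \tag{3}$$

Local minima are global on each proper face, but the origin is a non-global local minimum of the cube.

Now consider a game with players $N$, nonempty strategy sets $X_i\subseteq\mathbb Z$, and a potential $\Phi:X=\prod_iX_i\to\mathbb R$ in the sense of Monderer and Shapley [7]. Thus a unilateral deviation changes the deviator's payoff and $\Phi$ by the same amount. A *restricted game* is obtained by replacing $X$ with a nonempty set $X\cap B$, where $B$ is a box. A player with more than one remaining strategy is *active*.

**PROPOSITION 7.** *Suppose that, in every restricted game with at most three active players, each pure Nash equilibrium maximizes the potential of that game. Then the same holds in the original game and in all restricted games. The number three cannot be replaced by two.*

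*Proof.* Let $\mathcal D=\{k\chi_i:i\in N,\ k\in\mathbb Z\setminus\{0\}\}$, and let $\nu(a)$ be the number of nonzero coordinates of $a$. Put $f=-\Phi$ on $X$ and $f=+\infty$ elsewhere. The local minima of $f_B$ are the pure equilibria of the game restricted to $B$. Any two profiles are joined by a monotone path, obtained by changing one strategy at a time.

Suppose that the points of a violation $(x,y)$ were joined by a path with at most three steps. The game restricted to $\mathcal R(x,y)$ would have at most three active players, and $x$ would be an equilibrium that does not maximize its potential. Hence Proposition 6(iii) holds. Condition (ii) gives the conclusion for all restricted games, and so for the original game, since any two profiles lie in a box.

For the last assertion, give three players the common payoff $-f$, with $f$ as in (3). ∎

For real-valued potentials, the hypothesis of [18, Proposition 3] makes $-\Phi$ semistrictly quasi $\mathcal D$-convex for the unit moves. By Proposition 6, it therefore implies the hypothesis of Proposition 7.

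### 3.2. Linear perturbations and M-convex functions

When a local condition is preserved by adding linear functions, ties can be broken, and distance two suffices. Proposition 1 then yields a global convexity property.

**PROPOSITION 8.** *Let $\mathcal D\subseteq\{-1,0,1\}^N$, and let $\operatorname{dom}f$ be $2$-connected. Suppose that, for every linear function $p$, the function $f+p$ has no violation of length at most two. Then, for every linear function $p$, the function $f+p$ has no stuck pair.*

*Proof.* The hypothesis is invariant under adding a linear function, so it suffices to treat $p=0$. Suppose that $(x,y)$ is stuck for $f$. Put $g=f+\varphi$, where

$$\varphi(z)=\varepsilon\|z-x\|_1+M\min_{w\in\mathcal R(x,y)}\|z-w\|_1+q(z)$$

and $q$ is linear. For small $\varepsilon>0$, large $M>0$, and $q=0$, we have $g(y)<g(x)$, and $g(x)<g(z)$ for all $z$ in the finite set $\mathcal D(x)$. These inequalities persist for small $q$. By choosing $q$ outside countably many hyperplanes, we also make $g$ injective on its domain. Proposition 1 now gives a violation $(u,v)$ of $g$ of length at most two.

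Write $\varphi(z)=\sum_i\varphi_i(z(i))$, with each $\varphi_i$ convex. Let $\ell_i$ be the affine function agreeing with $\varphi_i$ at $u(i)$ and at the next integer in the direction of $v(i)$. If $u(i)=v(i)$, use either direction. Put $\ell(z)=\sum_i\ell_i(z(i))$.

Then $\ell\le\varphi$ on $\mathbb Z^N$, with equality at $u$ and on $\mathcal D(u)\cap\mathcal R(u,v)$. Hence $(u,v)$ is stuck for $f+\ell$. By Lemma 2, $f+\ell$ has a violation of length at most two. Since the constant term of $\ell$ is irrelevant, this contradicts the hypothesis. ∎

Recall that $f$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and

$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j). \tag{4}$$

Murota's local exchange theorem [9, Theorem 6.4] reduces this condition to pairs with $\|x-y\|_1=4$, provided that $\operatorname{dom}f$ is already an M-convex set. Connectedness is enough.

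**PROPOSITION 9.** *Suppose that $\operatorname{dom}f$ is connected by moves $\chi_i-\chi_j$. Then $f$ is M-convex if and only if, for all $x,y\in\operatorname{dom}f$ with $\|x-y\|_1=4$, inequality (4) holds for some $i,j$ with $x(i)>y(i)$ and $x(j)<y(j)$.*

*Proof.* The coordinate sum is constant on $\operatorname{dom}f$, and necessity is immediate. For sufficiency, take $\mathcal D=\{\chi_i-\chi_j:i\ne j\}$ and $\nu=\frac12\|\cdot\|_1$. Distinct points of $\operatorname{dom}f$ within distance two are either neighbors, which never form a violation, or satisfy $\|x-y\|_1=4$. In the latter case (4) excludes a violation, and (4) is unchanged by adding a linear function. By Proposition 8, no $f+p$ has a stuck pair, and so no $f_B+p$ has one, for any box $B$.

We now use the single-improvement characterization of Murota and Tamura [12] (see [9, Theorem 6.24]). In our terms, it says that a function $g$ with nonempty finite domain is M-convex if, for this $\mathcal D$, the function $g+p$ has no stuck pair for any linear $p$. Thus $f_B$ is M-convex for every box $B$ meeting $\operatorname{dom}f$. Taking $B=\mathcal R(x,y)$ gives the exchange property for $x$ and $y$. ∎

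### 3.3. Integrally convex functions

For $w\in\mathbb R^N$, let $N(w)=\mathcal R(\lfloor w\rfloor,\lceil w\rceil)$. Let $\tilde f(w)$ be the least value of $\sum_z\lambda_zf(z)$ over convex combinations $w=\sum_z\lambda_zz$ of points of $N(w)\cap\operatorname{dom}f$, or $+\infty$ if there is none. The function $f$ is *integrally convex* [4] if $\tilde f$ is convex. See [13] for a survey.

When $\operatorname{dom}f$ is an integrally convex set, integral convexity is known to be equivalent to

$$f(x)+f(y)\ge2\tilde f\!\left(\frac{x+y}{2}\right)\quad\text{for all } x,y\in\operatorname{dom}f \text{ with } \|x-y\|_\infty=2; \tag{5}$$

see [8, Theorem 2.1]. For general domains, the characterization in [8] uses all pairs at distance at least two. The next result weakens the assumption on the domain to connectedness. It is a discrete counterpart of the Tietze–Nakajima theorem that closed, connected, locally convex sets are convex (see [3]). Its proof passes from improving moves to edge directions, an idea due to Baldwin and Klemperer in demand theory (see [6]).

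**PROPOSITION 10.** *A function $f$ is integrally convex if and only if $\operatorname{dom}f$ is $2$-connected with respect to $\|\cdot\|_\infty$ and (5) holds.*

*Proof.* Suppose that $\tilde f$ is convex. Then (5) holds, and $N(w)$ meets $\operatorname{dom}f$ for each $w$ on a segment joining two points of $\operatorname{dom}f$. Divide the segment into pieces of length at most one, and choose a point of $N(w)\cap\operatorname{dom}f$ at each division point $w$. Consecutive chosen points are at integer distance less than three. So $\operatorname{dom}f$ is $2$-connected.

For the converse, take $\mathcal D=\{-1,0,1\}^N\setminus\{\mathbf 0\}$ and $\nu=\|\cdot\|_\infty$. If $\|x-y\|_\infty=2$, then $N((x+y)/2)\subseteq\mathcal D(x)\cap\mathcal R(x,y)$, as in [18, Lemma 6]. Thus (5) excludes violations of length at most two. It is also unchanged by adding a linear function. By Proposition 8, no $f+p$ has a stuck pair.

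For a box $B$, let

$$P(B)=\operatorname{conv}\{(z,s):z\in B\cap\operatorname{dom}f,\ s\ge f(z)\},$$

and put $P(\emptyset)=\emptyset$. Let $H$ be a half-space $\{w:w(i)\le c\}$ or $\{w:w(i)\ge c\}$, with $c\in\mathbb Z$. We claim that

$$P(B)\cap(H\times\mathbb R)=P(B\cap H). \tag{6}$$

The right side is contained in the left. If the left side is nonempty, it is the sum of the convex hull of its vertices and the upward vertical ray. It therefore suffices to show that each vertex has the form $(z,f(z))$ with $z\in B$. This is clear for a vertex of $P(B)$. Any other vertex is a point where the hyperplane $w(i)=c$ crosses a bounded edge $E$ of $P(B)$.

For some linear $p$, the edge $E$ is the convex hull of the points $(z,f(z))$ with $z$ in the collinear set $A=\arg\min(f_B+p)$. Let $x,y$ be consecutive points of $A$. Perturb $p$ slightly so that $y$ becomes lower than $x$, while all points of $B\setminus A$ remain higher than $x$. The pair $(x,y)$ is not stuck, so $x$ has a lower neighbor in $A\cap\mathcal R(x,y)=\{x,y\}$. Hence $\|x-y\|_\infty=1$. The $i$th coordinate thus changes by at most one between consecutive points of $A$. It follows that the hyperplane crosses $E$ at a point $(z,f(z))$ with $z\in A$, which proves (6).

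For $w\in\operatorname{conv}B$, repeated use of (6) gives

$$P(B)\cap(\operatorname{conv}N(w)\times\mathbb R)=P(N(w)).$$

Therefore $\tilde f(w)=\inf\{s:(w,s)\in P(B)\}$, and $\tilde f$ is convex on $\operatorname{conv}B$. Since $B$ is arbitrary, $\tilde f$ is convex. ∎
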